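# The Minimax Regret of Linear Bandits with a Protected Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a protected linear bandit, an action is rewarded by its inner product with the part of an unknown target vector that is orthogonal to $L$ unknown protected vectors. These span an $s$-dimensional subspace of $\mathbb R^d$, and only one vector can be measured per round. On the unit ball, Parulekar, Basu, Gopalan, Shanmugam and Shakkottai obtained regret $\tilde O(sd\sqrt T/\lambda_{\min}+L^3d^3/\lambda_{\min}^2)$ when $s$ is known, where $\lambda_{\min}$ measures how well the protected vectors span their subspace. We show that, up to logarithmic factors, the minimax regret is
$$\min\Big\{T,\ (d-s)\sqrt{\frac{sT}{\lambda_{\min}}}+\frac{sL+s^3}{\lambda_{\min}}\Big\}$$
for all $T$, all $1\le s\le\min\{L,d-1\}$ and all $\lambda_{\min}\le 1/2$. The upper bound holds with high probability for a polynomial-time algorithm that knows neither $s$ nor $\lambda_{\min}$. Three lower bounds show that each term is necessary.

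## 1 INTRODUCTION

Suppose a physician is tuning the doses in a combination therapy. One laboratory test tracks the disease, many others track functions that the therapy should leave alone, and each visit allows a single test. Parulekar et al. [1] model this as a bandit problem. A therapy is a vector, a test is an unknown linear function of it, and the therapy earns credit only in directions orthogonal to all the side-effect tests. The reward is never observed, and it is a nonlinear function of the unknown parameters.

For actions in the unit ball, the main theorem of [1] gives, with high probability,
$$\mathcal R_{[T]}=\tilde O\Big(\frac{sd\sqrt T}{\lambda_{\min}}+\frac{L^3d^3}{\lambda_{\min}^2}\Big).\tag{1}$$
To our knowledge this is still the best bound for the problem. The lower bound in [1] concerns finite action sets and does not say which factors in (1) are needed. We determine the correct polynomial dependence on every parameter.

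### 1.1 Contributions

1. **Algorithm:** Protected Descent (Algorithm 2) estimates the target vector and removes its protected component by stochastic subgradient steps. Unlike the algorithm of [1], it needs neither $s$ nor $\lambda_{\min}$, enumerates no subsets, and solves no nonconvex program.

2. **Regret Upper Bound:** Theorem 5.2 replaces (1) by
$$\tilde O\Big((d-s)\sqrt{\frac{sT}{\lambda_{\min}}}+\frac{sL+s^3}{\lambda_{\min}}\Big).$$
The leading term shrinks by the factor $\frac d{d-s}\sqrt{s/\lambda_{\min}}$. For example, if $s=L=d-1$ and $\lambda_{\min}$ is constant, then $d^2\sqrt T+d^6$ becomes $\sqrt{dT}+d^3$.

3. **Regret Lower Bound:** Theorem 6.1 matches this bound, capped at $T$, up to logarithms at every horizon.

**Notation.** We write $[L]=\{1,\dots,L\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. Unmarked norms are Euclidean or operator norms, and $\mathcal B_2^d$ is the unit ball. The letters $c,C$ denote positive absolute constants. Put $\ell=\lceil C_0\log(2dLT/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant on which $c,C$ do not depend. The symbol $\tilde O$ hides a fixed power of $\ell$. A random vector $\xi$ has *proxy* $G$ if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{u^\top Gu/2}$ for all $u$.

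## 2 RELATED WORK

The closest work is [1], which selects a core set of protected vectors and then plays optimistically in the manner of [2]. Kang and Tay [3] also study projected rewards, with feedback on the unprojected reward. In safe linear bandits [4, 5], constraints limit which actions may be played, and constraint feedback arrives in every round.

For ordinary linear bandits on the sphere, Rusmevichientong and Tsitsiklis [6] used curvature to get $\sqrt T$ regret from separate exploration and exploitation phases. Zhang, Hadiji and Combes [7] adapt the amount of exploration to the unknown norm of the parameter. We use both ideas.

Our subroutines also have precedents. Pairing multiplicative weights over constraints with stochastic gradient steps follows Clarkson, Hazan and Woodruff [8], and our weights are those of EXP3 [9]. Restarting under a sharpness condition is standard [10]. The exploration design adapts online row sampling [11], with a halving regularizer as in [12] and randomly projected leverage scores as in [13].

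Two of our lower bounds use the stopping argument of [14, Theorem 24.2]. The third hides a linear system with a Haar orthogonal matrix. Dereziński, Epperly and Meyer [15] prove that such systems need linearly many one-sided matrix–vector products. Simulating each bandit query by one product would give only $\Omega(s)$ rounds, whereas we need nearly $s^3/\lambda_{\min}$.

## 3 MODEL

The unknown vectors $\theta_0,\dots,\theta_L\in\mathbb R^d$ have norm at most one. In round $t$ the learner picks $A_t\in\mathcal B_2^d$ and $I_t\in\{0\}\cup[L]$, and sees $X_t=\langle A_t,\theta_{I_t}\rangle+\eta_t$.

**Regret:** Let $P$ be the orthogonal projection onto the span of $\theta_1,\dots,\theta_L$. Put $P^\perp=I-P$, $\theta_\perp=P^\perp\theta_0$ and $r=\|\theta_\perp\|\le1$. Then
$$\Delta_a=r-\langle a,\theta_\perp\rangle\in[0,2r],\qquad \mathcal R_{[T]}=\sum_{t\le T}\Delta_{A_t}.$$

**Assumptions:** We use the normalization of the main theorem of [1].

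**Assumption 3.1.** Given the past and $(A_t,I_t)$, the noise $\eta_t$ is centered and $1$-subgaussian.

**Assumption 3.2.** The protected subspace has dimension $s$, with $1\le s<d$. The learner is not told $s$.

Let $\lambda_{\min}$ be the maximum, over $S\subseteq[L]$ with $|S|=s$, of the $s$-th largest eigenvalue of $\sum_{i\in S}\theta_i\theta_i^\top$. Define
$$k=d-s,\qquad \kappa=s/\lambda_{\min}\ge1,\qquad \phi(w)=\max_{i\in[L]}|\langle\theta_i,w\rangle|.$$
We call $\phi(w)$ the *violation* of $w$. The best $S$ satisfies $\lambda_{\min}P\preceq\sum_{i\in S}\theta_i\theta_i^\top$. Hence, for all $B\succeq0$ and all $w$,
$$\operatorname{Tr}(PB)\le\kappa\max_{i\in[L]}\theta_i^\top B\theta_i,\qquad \phi(w)\le\|Pw\|\le\sqrt\kappa\,\phi(w).\tag{2}$$

## 4 PROTECTED DESCENT

The algorithm takes $d,L,T,\delta$ as inputs. Set $\theta_{-i}=-\theta_i$; index $-i$ is queried by querying $i$ and negating the feedback. When $u=0$, read $u/\|u\|$ as any unit vector.

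For $\Sigma\succ0$, take an eigendecomposition $\Sigma^{-1}/\operatorname{Tr}\Sigma^{-1}=\sum_{j\le d}q_j\psi_j\psi_j^\top$. We use three measurements.

- **MEASURE**$(i,u,v)$ plays $(u/\|u\|,i)$ for $1+\lfloor\ell\|u\|^2/v^2\rfloor$ rounds. It returns $\|u\|$ times the mean feedback.
- **SCORE**$(i,\Sigma)$ draws $\ell$ vectors $g=\Sigma^{-1/2}\sum_j\pm\psi_j$ with independent uniform signs. It returns the root mean square of the values MEASURE$(i,g,1)$. Note that $\|g\|^2=\operatorname{Tr}\Sigma^{-1}$.
- **SWEEP**$(i,\Sigma)$ plays each $(\psi_j,i)$ for $\lceil dq_j\rceil$ rounds. It returns $\sum_j\bar X_j\psi_j$, where $\bar X_j$ is the mean feedback for $\psi_j$.

A sweep takes between $d$ and $2d$ rounds. Its error as an estimate of $\theta_i$ has conditional proxy $\Gamma=\sum_j\psi_j\psi_j^\top/\lceil dq_j\rceil$, and
$$\Gamma\preceq I,\qquad \Gamma\preceq\frac{\operatorname{Tr}\Sigma^{-1}}d\,\Sigma.\tag{3}$$

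**Design Estimation:** The first subroutine makes $\Sigma$ comparatively large on the protected subspace, so that sweeps concentrate on its complement.

> **Algorithm 1: DESIGN**$(Y)$
> 1. Set $\Sigma=I$ and $\mu=1$. Save $(\Sigma,\mu)$.
> 2. Perform $H=\lceil\log_2T\rceil$ passes, stopping early once $Y$ rounds have been used. In each pass:
>    - Halve $\Sigma$ and $\mu$.
>    - For each $i\in[L]$, while SCORE$(i,\Sigma)>1$: let $\hat\theta$ be the average of $\lceil\ell^2\operatorname{Tr}\Sigma^{-1}\rceil$ calls to SWEEP$(i,\Sigma)$, and add $\hat\theta\hat\theta^\top$ to $\Sigma$.
>    - Save $(\Sigma,\mu)$.
> 3. From the last saved pair, return $\Sigma$ and $\hat k=\mu\operatorname{Tr}\Sigma^{-1}$.

**Protected Descent:** The main loop repeatedly estimates $\theta_0$ and lowers the violation of the estimate level by level.

> **Algorithm 2: Protected Descent**
>
> Let $n_0=\ell(L+d^2)$. For epochs $Y=1,2,4,\dots$, until round $T$:
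> 1. Set $(\Sigma,\hat k)=$ DESIGN$(Y)$. The remaining sweeps of the epoch use this $\Sigma$.
> 2. Run PROJECT$(n)$ for $n=n_0,2n_0,4n_0,\dots$. End the epoch as soon as the sweeps inside these calls have used $Y$ rounds in total.
>
> **PROJECT**$(n)$
> 1. Let $w$ be the average of $\lceil n/d\rceil$ sweeps of index $0$.
> 2. For levels $v=1,\frac12,\frac14,\dots$ with $v\ge\sqrt L\,\hat k/n$:
>    - Set $\gamma=\min\{d/n,\ v/(d\ell^3)\}$, $J=1$ and $u=w$.
>    - While $\max_{i\in[L]}|\text{MEASURE}(i,u,v)|>3v/4$ (that is, $u$ *fails the test*): set $u=$ DESCENT$(w,v,\gamma,J)$, then double $J$.
>    - Set $w=u$.
>
> **DESCENT**$(w,v,\gamma,J)$
> 1. Set $m=\lceil\ell^4L\|w\|^2/(Jv^2)\rceil$, $N=mJ$, $\alpha=1/(\|w\|\sqrt{LN})$ and $w_1=w$. Give each of the $2L$ signed indices weight one.
> 2. For blocks $j=1,\dots,J$:
>    - In each of $m$ rounds $t$, let $p_t$ be the normalized weights and $p_t'(i)=p_t(i)/2+1/(4L)$. Draw $I_t\sim p'_t$ and play $(w_j/\|w_j\|,I_t)$. Multiply weight $i$ by $e^{\alpha\hat g_t(i)}$, where $\hat g_t(i)=\|w_j\|X_t\mathbb 1\{I_t=i\}/p_t'(i)$.
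>    - Draw an index from the average of these $m$ distributions $p_t$. Let $\hat\vartheta_j$ be one sweep of it, and set $w_{j+1}=w_j-\gamma\hat\vartheta_j$.
> 3. Return $J^{-1}\sum_{j\le J}w_j$.

There is no separate exploitation phase. At fine levels the tests are long, and they play a nearly optimal action.

## 5 REGRET UPPER BOUND

The first theorem says that DESIGN finds the codimension up to a constant factor and reduces the noise in the unprotected directions accordingly.

**Theorem 5.1.** *Suppose $\kappa\le T$. There is $Y_0=\tilde O((L+d^2)\kappa)$ such that, with probability at least $1-\delta$, every output of DESIGN$(Y)$ and its associated $\Gamma$ satisfy*
$$k/2\le\hat k\le d,\qquad \operatorname{Tr}(P^\perp\Gamma)\le4\hat k^2/d,$$
*and $\hat k\le3k$ whenever $Y\ge Y_0$.*

*Proof sketch.* After a pass, all the norms $\|\theta_i\|_{\Sigma^{-1}}$ are bounded, so (2) controls $\operatorname{Tr}\Sigma^{-1}$. A determinant argument allows only $\tilde O(d)$ additions, which are too few for their errors to accumulate in the unprotected directions. See Appendix B. ∎

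**Theorem 5.2.** *For every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 2 has*
$$\mathcal R_{[T]}=\tilde O\Big((d-s)\sqrt{\frac{sT}{\lambda_{\min}}}+\frac{sL+s^3}{\lambda_{\min}}\Big).$$

The proof is in Appendix C.

### 5.1 Key Difficulties

Separate confidence sets add up the errors of the protected vectors in absolute value, which loses the cancellation between them. Estimating every protected vector is too expensive, since the additive term allows only $\tilde O(\kappa)$ rounds per index when $L$ is large. Finally, isotropic exploration cannot replace $d$ by $d-s$.

### 5.2 Proof idea

The mean of each descent step lies in the protected subspace. So $P^\perp w$ moves only through centered noise, whichever indices are chosen. By (2), steps of total size $\tilde O(\sqrt\kappa)$ remove the protected component.

Apart from lower-order costs, PROJECT$(n)$ therefore sweeps for about $n\sqrt\kappa$ rounds and leaves squared error about $k^2\sqrt\kappa/n$. Playing the result for $T$ rounds would give total regret about
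$$\sqrt\kappa\,\Big(rn+\frac{Tk^2}{rn}\Big).$$
The best choice is $n\approx k\sqrt T/r$. It does not involve $\kappa$, which is why the algorithm needs no knowledge of the conditioning.

### 5.3 Remarks

**Remark 5.1 (Comparison with [1]).** Since $\lambda_{\min}\le1$ and $s\le\min\{L,d\}$, both terms in Theorem 5.2 are at most their counterparts in (1), up to logarithms. Our power of the logarithm is larger, and we have not optimized it.

**Remark 5.2 (Knowledge of $s$).** In [1], two protected vectors at a small angle $\Delta$ illustrate the difficulty of an unknown rank. Theorem 5.2 is consistent with that example: the rank-two instance has $\lambda_{\min}\asymp\Delta^2$ and receives a correspondingly weak guarantee. The learner pays nothing for this ambiguity on the rank-one instance.

## 6 REGRET LOWER BOUND

Let $\mathcal R^*$ be the minimax expected regret over instances with given $d,s,L$, with $\lambda_{\min}\ge\lambda$, and with independent standard Gaussian noise. The learner may know $s$ and $\lambda$.

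**Theorem 6.1.** *For all $1\le s\le\min\{L,d-1\}$, $0<\lambda\le1/2$ and $T\ge1$,*
$$\mathcal R^*\ge c\min\Big\{T,\ (d-s)\sqrt{\frac{sT}\lambda}+\frac{sL}\lambda+\frac{s^3}{\lambda\log^7(2s)}\Big\}.$$

*Proof sketch.* The first family of instances spreads a hidden $(d-s)$-dimensional direction thinly over $s$ protected vectors. The second hides $s$ informative vectors among $L$ indices. In the third, finding a good action requires solving a Haar orthogonal system from noisy scalar measurements. See Appendix D. ∎

Taking $\delta=1/(2T)$ in Theorem 5.2 and using $\mathcal R_{[T]}\le2T$ gives the full rate.

**Corollary 6.2.** *In the range of Theorem 6.1, up to a fixed power of $\log(2dLT)$,*
$$\mathcal R^*\asymp\min\Big\{T,\ (d-s)\sqrt{\frac{sT}\lambda}+\frac{sL+s^3}\lambda\Big\}.$$

## A Notation and concentration

| Symbol | Meaning |
|---|---|
| $k,\ \kappa,\ r$ | $d-s$, $\ s/\lambda_{\min}$, $\ \lVert\theta_\perp\rVert$ |
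| $\Gamma$ | proxy of the error of one sweep |
| $Y,\ n$ | budget of an epoch, precision of a PROJECT call |
| $v,\ \gamma,\ J$ | violation level, step size, number of steps |

Appendices B and C work on one event, on which the following hold.

1. Every $|X_t|$ is at most $\sqrt\ell$, and every MEASURE$(i,u,v)$ is within $v/10$ of $\langle\theta_i,u\rangle$.

2. Every SCORE$(i,\Sigma)$ is within $(1+\chi)/10$ of $\chi=\|\theta_i\|_{\Sigma^{-1}}$. Each $\langle g,\theta_i\rangle$ is a Rademacher sum of variance $\chi^2$, so this follows from Bernstein's inequality for the squares, together with item 1.

3. Let $\xi$ be the error of a sweep, the error of one of the algorithm's averages of sweeps, or a partial sum of sweep errors within a DESCENT call. Let $G$ be its conditional proxy. Then
$$\|B\xi\|^2\le\ell\operatorname{Tr}(BGB^\top)\quad\text{for }B\in\{I,P^\perp,\Sigma^{-1/2}\}.\tag{4}$$
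This is the scalar subgaussian bound along each eigenvector of $BGB^\top$.

4. The martingale bounds in the proof of Lemma C.1 hold.

At most $CT$ subroutine calls begin by round $T$. Each needs at most $C(L+T)$ bounds, and each bound fails with conditional probability at most $Cde^{-c\ell}$. For an interrupted call, later martingale increments are set to zero. The event thus has probability at least $1-\delta$ when $C_0$ is large.

## B Proof of Design Estimation (Theorem 5.1)

By item 2, an addition for index $i$ happens only if $\|\theta_i\|_{\Sigma^{-1}}\ge0.8$. The loop for $i$ ends only if $\|\theta_i\|^2_{\Sigma^{-1}}\le2$. After the halving, $\Sigma$ only increases during a pass. So $\max_i\|\theta_i\|_{\Sigma^{-1}}^2$ is at most $2$ at each save and at most $4$ at all times. Since $\Sigma\succeq\mu I$, (2) gives
$$\operatorname{Tr}\Sigma^{-1}\le k/\mu+4\kappa\ \text{ always},\qquad \hat k\le\min\{d,\ k+2\kappa\mu\}\ \text{ at saves}.\tag{5}$$

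**Number of additions.** By (3), the error $\xi=\hat\theta-\theta_i$ of an addition has proxy $\Sigma/(d\ell^2)$. Hence (4) gives
$$\|\xi\|_{\Sigma^{-1}}^2\le\frac1\ell,\qquad \|\xi\|^2\le\frac{\operatorname{Tr}\Sigma}{d\ell},\qquad \|P^\perp\hat\theta\|^2\le\frac{\operatorname{Tr}(P^\perp\Sigma)}{d\ell}.\tag{6}$$
An addition therefore multiplies $\det\Sigma$ by $1+\|\hat\theta\|_{\Sigma^{-1}}^2\ge3/2$. It raises the trace to at most $(1+2/(d\ell))\operatorname{Tr}\Sigma+2$. After $A\le d\ell/2$ additions in total, we have $\operatorname{Tr}\Sigma\le ed(1+\ell)$, and so
$$(3/2)^A\,2^{-dH}\le\det\Sigma\le(e(1+\ell))^d.$$
For large $C_0$ this forces $A\le d\ell/4$. As $A$ grows by one at a time, it never exceeds $d\ell/4$.

**Unprotected directions.** The ratio $\operatorname{Tr}(P^\perp\Sigma)/\mu$ starts at $k$ and is unchanged by halving. By (6), an addition multiplies it by at most $1+1/(d\ell)$, so it stays below $2k$. Cauchy–Schwarz gives
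$$k^2\le\operatorname{Tr}(P^\perp\Sigma)\operatorname{Tr}(P^\perp\Sigma^{-1})\le2k\hat k.$$
Thus $\hat k\ge k/2$, and (3) gives $\operatorname{Tr}(P^\perp\Gamma)\le2k\hat k/d\le4\hat k^2/d$.

**Duration.** In the passes with $\mu>k/(2\kappa)$, (5) gives $\operatorname{Tr}\Sigma^{-1}\le6\kappa$. These passes compute at most $LH+d\ell$ scores, taking $\tilde O(\kappa)$ rounds each. They make at most $d\ell$ additions, taking $\tilde O(d\kappa)$ rounds each. So they finish within $Y_0=\tilde O((L+d^2)\kappa)$ rounds. From then on the saved $\mu$ is at most $k/\kappa$; this includes the case where all $H$ passes were used, since $2^{-H}\le1/T\le k/\kappa$. Now (5) gives $\hat k\le3k$. ∎

## C Regret upper bound for Theorem 5.2

We may assume $(L+d^2)\kappa\le T$. Otherwise the bound (11) proved below follows from $\mathcal R_{[T]}\le2T$.

**Lemma C.1.** *Consider DESCENT$(w,v,\gamma,J)$, and put $\rho=\|Pw\|$ and $D=\gamma J$. Suppose $\rho\ge v/2$, $\gamma\le v/(d\ell^3)$ and $D\le4\rho^2/v$. Then all iterates satisfy*
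$$\|Pw_{j+1}\|^2\le(1+C/\ell)\rho^2,\qquad \|w_{j+1}\|\le2\|w\|,\qquad \|P^\perp(w_{j+1}-w)\|^2\le\ell\gamma^2j\operatorname{Tr}(P^\perp\Gamma),$$
*and the output $u$ satisfies $\phi(u)\le\rho^2/D$.*

*Proof.* Write $\omega=\|w\|\ge\rho$. The hypotheses and $N\ge\ell^4L\omega^2/v^2$ give
$$\gamma D\le\frac{4\rho^2}{d\ell^3},\qquad \frac1\alpha\le\frac{Nv}{\ell^2},\qquad 8\alpha\omega L\le\frac{16}{\ell^2}.\tag{7}$$
Since $P^\perp\theta_i=0$ for every protected index, the third claim is (4) for a partial sum of sweep errors. Its right side is at most $4\rho^2/\ell^2$.

Stop the martingales below before the first block with $\|Pw_j\|^2>2\rho^2$ or $\|w_j\|>2\omega$. We will see that there is no such block.

*Choice of indices.* For a round $t$ of block $j$, let $g_t(i)=\langle\theta_i,w_j\rangle$. Let $z_t$ be either $p_t$ or a fixed point mass. Then $\alpha\langle z_t,\hat g_t\rangle=b_tX_t$, where $b_t=\alpha\|w_j\|z_t(I_t)/p_t'(I_t)$. Since $p_t'\ge1/(4L)$, we have $b_t\le16/\ell^2$ and $\mathbb E_{t-1}b_t^2\le16/N$. Conditioning first on $I_t$ gives
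$$\mathbb E_{t-1}e^{\pm b_tX_t}\le1\pm\alpha\langle z_t,g_t\rangle+C\,\mathbb E_{t-1}b_t^2\le e^{\pm\alpha\langle z_t,g_t\rangle+C/N}.$$
By Ville's inequality, except with probability $2e^{-\ell}$, all partial sums of $\langle z_t,\hat g_t-g_t\rangle$ are at most $C\ell/\alpha$ in absolute value.

Also $\alpha|\hat g_t(i)|\le1$ and $\langle p_t,\hat g_t^2\rangle\le32L\omega^2\ell$. On every prefix and for every $i$, the exponential weights inequality gives
$$\sum_t\big(\hat g_t(i)-\langle p_t,\hat g_t\rangle\big)\le\frac{\log(2L)}\alpha+\alpha\sum_t\langle p_t,\hat g_t^2\rangle\le\frac{C\ell}\alpha.$$
Let $\vartheta_h$ be the average of $\sum_ip_t(i)\theta_i$ over block $h$. Combining the last two bounds, dividing by $m$ and using (7),
$$\sum_{h\le j}\langle\vartheta_h,w_h\rangle\ge\phi\Big(\sum_{h\le j}w_h\Big)-\frac{CJv}\ell.\tag{8}$$

*Progress.* As $P\vartheta_h=\vartheta_h$, expanding the updates yields
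$$\|Pw_{j+1}\|^2\le\rho^2-2\gamma\sum_{h\le j}\langle\vartheta_h,w_h\rangle-2\gamma\sum_{h\le j}\langle\hat\vartheta_h-\vartheta_h,Pw_h\rangle+\gamma^2\sum_{h\le j}\|\hat\vartheta_h\|^2.$$
The terms of the middle sum are martingale differences with proxy $2\|Pw_h\|^2\le4\rho^2$. Half of this proxy comes from the random index, by Hoeffding's lemma, and half from the sweep. Except with probability $2e^{-\ell/8}$, their partial sums are at most $\rho\sqrt{J\ell}$ in absolute value. Moreover $\|\hat\vartheta_h\|^2\le4d\ell$ by (4). Using (7) and (8),
$$\|Pw_{j+1}\|^2+2\gamma\,\phi\Big(\sum_{h\le j}w_h\Big)\le\rho^2+\frac{CDv}\ell+2\rho\sqrt{\gamma D\ell}+4d\ell\gamma D\le\Big(1+\frac C\ell\Big)\rho^2.$$
The right side is at most $2\rho^2$. Consequently $\|w_{j+1}\|\le\sqrt2\,\omega+2\rho/\ell\le2\omega$, and by induction the stopping never occurs. Taking $j=J$ gives $2D\phi(u)\le2\rho^2$. ∎

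**Lemma C.2.** *If $u$ and $w\ne0$ are both within distance $h$ of $\theta_\perp$, then $\Delta_{u/\|u\|}\le8rh^2/\|w\|^2$.*

*Proof.* If $\|w\|\le2h$, use $\Delta\le2r$. Otherwise $r>\|w\|/2>h$, so $u\ne0$ and $\big\|u/\|u\|-\theta_\perp/r\big\|\le2h/r$. For a unit vector $a$ we have $\Delta_a=\frac r2\|a-\theta_\perp/r\|^2$. This gives $\Delta_{u/\|u\|}\le2h^2/r\le8rh^2/\|w\|^2$. ∎

Define the *charge* of a PROJECT call as $2r$ times its number of sweep rounds, plus the regret of its other rounds. The charge bounds the regret of the call and is at most $2rT$.

**Lemma C.3.** *Consider PROJECT$(n)$ in epoch $Y$. Put $y=\min\{Y,n\sqrt\kappa\}$ and $\varepsilon^2=92\ell^3y\hat k^2/n^2$.*

*(a) The charge is $\tilde O(ry+(L+d^2)\kappa)$, even if the call is interrupted.*

*(b) If the call finishes, then $r\le2\varepsilon$ or $rn\le4\hat k\sqrt T$.*

*Proof.* The initial estimate takes at most $\min\{Y,4n\}\le4y$ rounds, so we may assume it is completed. Then $n\le y$ and $n\le T$. There are at most $2+\log_2T$ levels, and at most $2+\log_2T$ descents per level. There is at least one level, because $n\ge n_0\ge\sqrt L\,d$.

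*Protected component.* By (4), the initial error has squared norm at most $\ell d^2/n\le1$, so initially $\|w\|\le2$. We claim that each level starts with
$$\phi(w)\le2v,\qquad \rho^2:=\|Pw\|^2\le\min\{8,\ 4\kappa v^2\}.\tag{9}$$
A vector that passes the test has violation at most $v$, and one that fails has violation above $v/2$. If $w$ fails, then $\rho>v/2$, and the first descent has $D=\gamma\le4\rho^2/v$. If the output of a descent fails, Lemma C.1 gives $v/2<\rho^2/D$, so the doubled $D$ is still at most $4\rho^2/v$. Lemma C.1 therefore applies to every descent.

Each level multiplies $\|Pw\|^2$ by at most $1+C/\ell$, and the product over all levels is at most $2$ for large $C_0$. Together with (2), this proves (9). In particular, every descent has
$$D\le\min\{32/v,\ 16\kappa v\}\le23\sqrt\kappa.\tag{10}$$

*Unprotected component.* By (4) and Theorem 5.1, initially $\|P^\perp w-\theta_\perp\|^2\le4\ell\hat k^2/n\le4\ell y\hat k^2/n^2$. If a descent completes $j$ sweeps, then $j\le Y/d$. With $\gamma\le d/n$ and (10), this gives $\gamma j\le23y/n$. By Lemma C.1, the squared displacement of its unprotected component is at most $92\ell y\hat k^2/n^2$.

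Only one descent per level is kept. Summing at most $\ell$ displacements, every iterate or tested vector $u$ satisfies $\|P^\perp u-\theta_\perp\|\le\varepsilon$. At level $v$ it follows that
$$\|u-\theta_\perp\|^2\le8\kappa v^2+\varepsilon^2.$$

*Proof of (a).* By (10), the sweeps of one descent take at most
$$2dD/\gamma\le2nD+2d^2\ell^3D/v=\tilde O(n\sqrt\kappa+d^2\kappa)$$
rounds. All sweeps together also take at most $Y$ rounds, so they take $\tilde O(y+d^2\kappa)$.

Fix a level with starting vector $w$. Tested vectors have norm at most $2\|w\|$, and rounding $m$ up adds at most one round per block begun. So the non-sweep rounds of this level number
$$\tilde O(L\|w\|^2/v^2)+\tilde O(L+y+d^2\kappa).$$
Bound the regret of the second group by $2r$ per round. By Lemma C.2 and $v\ge\sqrt L\,\hat k/n$, the first group has regret
$$\tilde O\big(rL(\kappa+\varepsilon^2/v^2)\big)=\tilde O(rL\kappa+ry).$$
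Summing over levels and using $r\le1$ proves (a).

*Proof of (b).* Suppose $r>2\varepsilon$. The last level has $v<2\sqrt L\,\hat k/n$ and $\|w\|\ge r/2$. Its first test alone takes at least $L\|w\|^2/v^2\ge r^2n^2/(16\hat k^2)$ rounds, and this is at most $T$. ∎

*Proof of Theorem 5.2.* There are $O(\log 2T)$ epochs, each with $O(\log 2T)$ calls to PROJECT. For $Y\ge2$, DESIGN$(Y)$ uses at most twice as many rounds as the PROJECT sweeps of the previous epoch. So $\mathcal R_{[T]}$ is at most $2$ plus three times the sum of all charges.

Consider PROJECT$(n)$ in epoch $Y$. If $Y<Y_0$ or $n=n_0$, Lemma C.3(a) bounds its charge by $\tilde O((L+d^2)\kappa)$. Otherwise $\hat k\le3k$, and PROJECT$(n/2)$ finished in the same epoch. Applying Lemma C.3(b) to that call leaves two cases.

- If $rn\le24k\sqrt T$, then $rn\sqrt\kappa\le24k\sqrt{\kappa T}$.
- If $r^2n=\tilde O(k^2\sqrt\kappa)$, then $\min\{rT,rn\sqrt\kappa\}\le(r^2n\sqrt\kappa\,T)^{1/2}=\tilde O(k\sqrt{\kappa T})$.

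In both cases the charge is $\tilde O(k\sqrt{\kappa T}+(L+d^2)\kappa)$. Hence
$$\mathcal R_{[T]}=\tilde O\big(k\sqrt{\kappa T}+(L+d^2)\kappa\big).\tag{11}$$
Finally, use $\mathcal R_{[T]}\le2T$, $d^2\le2s^2+2k^2$ and $\min\{T,k^2\kappa\}\le k\sqrt{\kappa T}$ to replace $d^2$ by $s^2$. ∎

## D Proof of Regret Lower Bound (Theorem 6.1)

Let $\sigma=\sqrt\lambda$ and $b=(1,\dots,1)/\sqrt s\in\mathbb R^s$. Protected vectors that are not specified are zero. We draw instances from priors, so we may take the learner to be deterministic. Symbols introduced here are local to this appendix.

### D.1 Hidden signs

**Lemma D.1.** *Let $\theta=(\theta_i)_i$ be a random instance, jointly distributed with a uniform $\epsilon\in\{\pm1\}^m$. Let $a_1,\dots,a_m$ denote $m$ fixed coordinates of an action $a$. Suppose that for each $j$ there is a random list of vectors $\theta^{(j)}$, independent of $\epsilon_j$, such that for all $(a,i)$,*
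$$\mathbb E\big[\langle a,\theta_i-\theta^{(j)}_i\rangle^2\mid\theta^{(j)}\big]\le\beta(a_j^2+1/m).$$
*If $n\le10^{-7}m/\beta$, then $\mathbb E\sum_{t\le n}\sum_j\epsilon_jA_{t,j}/\sqrt m\le n/5$.*

*Proof.* Call $j$ heavy if $\sum_{t\le n}A_{t,j}^2>100n/m$. At most $m/100$ coordinates are heavy, so by Cauchy–Schwarz they contribute at most $n/10$.

Put $S_j=\mathbb 1\{j\text{ is not heavy}\}\sum_{t\le n}A_{t,j}$, so that $|S_j|\le10n/\sqrt m$. It is determined by the transcript stopped just before the feedback of the first action that makes $j$ heavy, or at round $n$ if there is none. By the chain rule, the KL divergence of this transcript's law under $\theta^{(j)}$ from its law under $\theta$ has prior mean at most $101\beta n/(2m)$.

When the feedback comes from $\theta^{(j)}$, the variable $\epsilon_jS_j$ has mean zero. Pinsker's and Jensen's inequalities give
$$\mathbb E[\epsilon_jS_j]\le\frac{20n}{\sqrt m}\sqrt{\frac{101\beta n}{4m}}\le\frac n{10\sqrt m}.$$
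Sum over $j$ and divide by $\sqrt m$. ∎

**The leading term.** Write $\mathbb R^d=\mathbb R^s\times\mathbb R^k$. Let $z=\epsilon/\sqrt k$ with $\epsilon$ uniform in $\{\pm1\}^k$, and let $h=\min\{1/2,\ 10^{-4}k\sqrt{s/(\lambda T)}\}$. Set
$$\theta_0=(b,0),\qquad \theta_i=\sigma(e_i,-hz/\sqrt s)\quad(i\le s).$$
All norms are at most one, and the Gram matrix of $\theta_1,\dots,\theta_s$ is $\lambda(I+h^2bb^\top)\succeq\lambda I$. We have $\theta_\perp=(h^2b,hz)/(1+h^2)$, because this vector is orthogonal to every protected vector and differs from $\theta_0$ by a multiple of their sum. Thus, for $a=(a',a'')$,
$$\Delta_a\ge\frac h{1+h^2}\big(1-h-\langle a'',z\rangle\big).$$
Let $\theta^{(j)}$ be $\theta$ with coordinate $s+j$ set to zero. Lemma D.1 applies with $m=k$, $\beta=\lambda h^2/(sk)$ and $n=T$. It gives
$$\mathcal R^*\ge chT\ge c\min\{T,\ k\sqrt{sT/\lambda}\}.\tag{12}$$

**The term in $L$.** For an orthogonal $s\times s$ matrix $U$ and an injection $\pi:[s]\to[L]$, define vectors in the first $s+1$ coordinates by
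$$\theta_0=(0,1),\qquad \theta_{\pi(j)}=\sigma(Ue_j,-1/\sqrt s).\tag{13}$$
All norms are at most one, the Gram matrix is $\lambda(I+bb^\top)$, and $\theta_\perp=(Ub,1)/2$. If $a'$ denotes the first $s$ coordinates of $a$, then
$$\Delta_a\ge\tfrac15-\tfrac12\langle a',Ub\rangle.\tag{14}$$
Take $U=\operatorname{diag}(\epsilon)$ with uniform signs, and an independent uniform $\pi$. Let $\theta^{(j)}$ be $\theta$ with $\theta_{\pi(j)}$ replaced by zero. Given $\theta^{(j)}$, the index $\pi(j)$ is uniform among $L-s+1$ possibilities and $\epsilon_j$ is an independent uniform sign. Lemma D.1 applies with $m=s$ and $\beta=\lambda/(L-s+1)$, so (14) gives
$$\mathcal R^*\ge\tfrac1{10}\min\big\{T,\ \lfloor10^{-7}s(L-s+1)/\lambda\rfloor\big\}.\tag{15}$$

### D.2 A hidden rotation

**Lemma D.2.** *There are absolute constants $c,s_0>0$ such that the following holds for $s\ge s_0$. Let $U$ be Haar distributed on $O(s)$. A learner adaptively picks $a_t\in\mathcal B_2^s$ and $i_t\in[s]$, and sees $X_t=\sigma a_t^\top Ue_{i_t}+\eta_t$ with standard Gaussian noise. After $n\le cs^3/(\lambda\log^7s)$ queries it outputs $\hat a\in\mathcal B_2^s$. Then $\mathbb E\langle\hat a,Ub\rangle\le1/5$.*

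We use two published inequalities, for finite sequences of symmetric $m\times m$ random matrices.

**Fact 1** ([16, Lemma 2.1]). If $Y_j$ is adapted, $V_j$ is predictable and $\log\mathbb E_{j-1}e^{Y_j}\preceq V_j$, then $\mathbb E\operatorname{Tr}\exp\sum_j(Y_j-V_j)\le m$.

**Fact 2** (dual Doob inequality [17]; for the constant see [18, Theorem 6(iv) and Lemma 8(iii)]). Let $(\mathcal H_j)$ be a filtration, let $p\ge1$, and let $Y_j\succeq0$, not necessarily adapted. Then
$$\Big(\mathbb E\operatorname{Tr}\big(\textstyle\sum_j\mathbb E[Y_j\mid\mathcal H_j]\big)^p\Big)^{1/p}\le Cp^2\Big(\mathbb E\operatorname{Tr}\big(\sum_jY_j\big)^p\Big)^{1/p}.$$

We also need a form of the classical triangular truncation bound [19]. Brackets denote the matrix with the listed columns.

**Lemma D.3.** *Let $Q_1\succeq\dots\succeq Q_n$ be orthogonal projections on $\mathbb R^s$. If $\|Q_t[x_1,\dots,x_t]\|\le B$ for all $t$, then $\|[Q_1x_1,\dots,Q_nx_n]\|\le\Lambda B$, where $\Lambda=1+\log_2s$.*

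*Proof.* Choose an orthonormal basis in which each $Q_t$ projects onto an initial segment of coordinates. Split each segment into dyadic intervals, at most one of each length. Grouping by length writes the matrix as a sum of at most $\Lambda$ matrices.

In each summand, different intervals occupy disjoint rows and disjoint columns. The block of an interval is a submatrix of $Q_t[x_1,\dots,x_t]$, where $t$ is the last column using that interval. So each summand has norm at most $B$. ∎

*Proof of Lemma D.2.* We disclose $U$ exactly along heavily measured directions, and then show that the disclosed directions are nearly orthogonal to $b$. Fix a small absolute constant $\nu\le10^{-3}$, to be chosen in Step 4. Put
$$\tau=1+\lfloor n/(\nu s)\rfloor,\qquad q=\sigma^2\tau/s^2.$$
Once $\nu$ is fixed, we can make $q\log^7s$ as small as we wish by choosing $c$ small and $s_0$ large.

*Step 1: Disclosures.* For the analysis only, we maintain projections $\Pi,R$ with $\Pi U=UR$, both initially $I$. A disclosure adds to the history a pair of unit vectors $x=Uf$ with $f\in\operatorname{range}R$. It then subtracts $xx^\top$ from $\Pi$ and $ff^\top$ from $R$. After query $t$ we do the following.

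- If $i_t$ has now been queried $\tau$ times and $Re_{i_t}\ne0$, take $f=Re_{i_t}/\|Re_{i_t}\|$ and disclose $Uf$. This is a *column disclosure*.
- Let $V_t=\sum_{t'\le t}a_{t'}a_{t'}^\top$. While $\Pi V_t\Pi$ has a unit eigenvector $x$ with eigenvalue at least $\tau$, disclose $U^\top x$. This is a *row disclosure*.

At the end, if $\Pi\hat a\ne0$, make one more row disclosure in the direction of $\Pi\hat a$.

The set $F$ of indices queried at least $\tau$ times has size at most $n/\tau\le\nu s$. A query raises $\operatorname{Tr}(\Pi V_t)$ by at most one, and each row disclosure in the loop lowers it by at least $\tau$. So there are at most $K=\lfloor\nu s\rfloor+1$ row disclosures, and $\operatorname{rank}R\ge s/2+1$ throughout.

Let $(x_j,f_j)$ be the $j$-th row disclosure. Let $\mathcal H_j$ and $R^{(j)}$ be the history and the projection just before it. If there is no $j$-th row disclosure, let $\mathcal H_j$ be the whole history and set all vectors indexed by $j$ to zero. The nonzero $f_j$ are orthonormal.

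Given the history at any stage, $U(I-R)$ is known. The law of $UR$ is Haar measure on the isometries from $\operatorname{range}R$ to $\operatorname{range}\Pi$, reweighted by the likelihood
$$\exp\Big(-\tfrac12\sum_t(X_t-\sigma a_t^\top Ue_{i_t})^2\Big).$$
This follows by induction. Every choice is determined by the history, and conditioning a Haar isometry on one image or preimage leaves a Haar isometry between the complements.

*Step 2: The remaining noise.* Let $\Pi_t,R_t$ be the projections in force at query $t$, and put
$$N=\sum_{t\le n}\eta_t(\Pi_ta_t)(R_te_{i_t})^\top.$$
The disclosure rules ensure that $\|\Pi_t[a_1,\dots,a_t]\|^2\le\tau+1$ and $\|R_t[e_{i_1},\dots,e_{i_t}]\|^2\le\tau$. By Lemma D.3, both $\sum_t\Pi_ta_ta_t^\top\Pi_t$ and $\sum_tR_te_{i_t}e_{i_t}^\top R_t$ have norm at most $2\tau\Lambda^2$.

Apply Fact 1 to multiples of the symmetric dilations of the summands of $N$, using $\mathbb Ee^{\eta B}=e^{B^2/2}$. This gives $\mathbb P(\|N\|\ge u)\le2s\exp(-u^2/(4\tau\Lambda^2))$. For $p=\lceil\log s\rceil$ we obtain
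$$(\mathbb E\|N\|^{2p})^{1/p}\le C\tau\log^3s.\tag{16}$$

*Step 3: The law of a disclosed row.* Given $\mathcal H_j$, the vector $f_j=U^\top x_j$ has a smooth positive density $h_j$ on the unit sphere of $\operatorname{range}R^{(j)}$. We claim that its spherical gradient satisfies
$$\nabla\log h_j(f_j)=\mathbb E[Z_j\mid\mathcal H_j,f_j],\qquad Z_j=\sigma R^{(j)}(N^\top U-U^\top N)f_j.\tag{17}$$
Fix $f$ on that sphere and a tangent vector $v$, and put $\Omega=vf^\top-fv^\top$. The map $U\mapsto Ue^{-u\Omega}$ preserves the Haar measure of Step 1, and carries $\{f_j=f\}$ to $\{f_j=e^{u\Omega}f\}$. Let $N'$ be the part of $N$ from the queries made so far. The derivative of the log-likelihood along this map at $u=0$ is
$$-\sigma\sum_t\eta_ta_t^\top U\Omega e_{i_t}=-\sigma\operatorname{Tr}(N'^\top U\Omega)=\sigma v^\top(N'^\top U-U^\top N')f.$$
The first equality uses $\Pi_tU\Omega R_t=U\Omega$ for past queries. Later queries have $\Pi_tx_j=0$ and $R_tf_j=0$, so $N'$ may be replaced by $N$ in the last expression. Averaging over the posterior given $f_j=f$ proves (17), since $Z_j$ is tangent to the sphere at $f_j$.

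Lemma D.3 gives $\|[Z_1,\dots,Z_K]\|\le2\sigma\Lambda\|N\|$. By (16) and Fact 2,
$$\Big(\mathbb E\big\|\textstyle\sum_jZ_jZ_j^\top\big\|^p\Big)^{1/p}\le Cqs^2\log^5s,\qquad \mathbb E\big\|\sum_j\mathbb E[Z_jZ_j^\top\mid\mathcal H_j]\big\|\le Cqs^2\log^7s.\tag{18}$$

*Step 4: Disclosed rows are spread out.* Condition on $\mathcal H_j$, and let $\alpha=(\operatorname{rank}R^{(j)}-1)/2\ge s/4$. Consider the stationary Langevin diffusion on the sphere with invariant density $h_j$:
$$dy_u=\big(\tfrac12\nabla\log h_j(y_u)-\alpha y_u\big)du+(R^{(j)}-y_uy_u^\top)\,dW_u,$$
where $W$ is a standard Brownian motion in $\mathbb R^s$. Variation of constants gives $y_0=M_j+D_j$, with
$$M_j=\int_{-\infty}^0e^{\alpha u}(R^{(j)}-y_uy_u^\top)\,dW_u,\qquad D_j=\frac1{2\alpha}\int_{-\infty}^0\alpha e^{\alpha u}\,\nabla\log h_j(y_u)\,du.$$
Using independent extra randomness, sample $(M_j,D_j)$ from its conditional law given $y_0=f_j$. Then $f_j=M_j+D_j$. Adding the earlier pairs to $\mathcal H_j$ does not change the conditional law of $(M_j,D_j)$.

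By its quadratic variation, $M_j$ has conditional proxy $I/(2\alpha)\preceq2I/s$. By stationarity, (17) and Jensen's inequality,
$$\mathbb E[D_jD_j^\top\mid\mathcal H_j]\preceq\frac4{s^2}\,\mathbb E[Z_jZ_j^\top\mid\mathcal H_j],\qquad \mathbb E\|D_j\|^{2p}\le\mathbb E(2\|Z_j\|/s)^{2p}.$$
Write $\mathbf F,\mathbf M,\mathbf D$ for the matrices with columns $f_j,M_j,D_j$.

To bound $\mathbf D$, put $\beta=q\log^6s$. By (18) and Markov's inequality,
$$\mathbb P\big(\max_j\|D_j\|^2>\beta\big)\le s(C/\log s)^p,$$
which tends to zero as $s\to\infty$. The matrices $Y_j=D_jD_j^\top\mathbb 1\{\|D_j\|^2\le\beta\}/\beta$ lie between $0$ and $I$, so $\log\mathbb E_{j-1}e^{Y_j}\preceq2\,\mathbb E_{j-1}Y_j$. Fact 1, Jensen's inequality and (18) yield
$$\beta\,\mathbb E\big\|\textstyle\sum_jY_j\big\|\le2\,\mathbb E\big\|\sum_j\mathbb E[D_jD_j^\top\mid\mathcal H_j]\big\|+\beta\log s\le Cq\log^7s.$$
Hence $\|\mathbf D\|\le1/40$ with probability at least $0.98$, for suitable $c$ and $s_0$.

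To bound $\mathbf M$, note that $v^\top\mathbf Mu$ has proxy $2/s$ for fixed unit vectors $u,v$. Let $\mathcal V$ be the union of the spaces $\operatorname{span}(b,\ e_i:i\in S)$ over all $S\subseteq[s]$ of size $\lfloor\nu s\rfloor$. Take $1/4$-nets of their unit spheres and of the unit sphere of $\mathbb R^K$. There are at most $\binom s{\lfloor\nu s\rfloor}81^K$ pairs of net points, so for $s\ge1/\nu$,
$$\mathbb E\sup_{v\in\mathcal V,\ \|v\|=1}\|\mathbf M^\top v\|\le C\sqrt{\nu\log(1/\nu)}.$$
Choose $\nu$ to make this at most $1/2000$. Then, with probability at least $0.95$,
$$\|\mathbf F^\top v\|\le\|v\|/20\quad\text{for all }v\in\mathcal V.\tag{19}$$

*Step 5: Conclusion.* At the end $\Pi\hat a=0$, so $U^\top\hat a\in\ker R$. This kernel is spanned by the $f_j$ and the $e_i$ with $i\in F$. Write $U^\top\hat a=\mathbf Fu+w$, where $\|\mathbf Fu\|=\|u\|$ and $w$ is supported on $F$. Under (19),
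$$1\ge\|u\|^2+\|w\|^2-\tfrac1{10}\|u\|\|w\|,$$
so $\|u\|,\|w\|\le1.1$. Therefore
$$\langle\hat a,Ub\rangle=\langle u,\mathbf F^\top b\rangle+\langle w,b\rangle\le1.1\big(\tfrac1{20}+\sqrt\nu\big)\le\tfrac1{10}.$$
The failure of (19) adds at most $0.05$ to the expectation. ∎

*Proof of Theorem 6.1.* Use (13) with $\pi(j)=j$ and Haar $U$. After subtracting a known quantity, every bandit observation is a query of the form in Lemma D.2; queries to $\theta_0$ or to a zero vector correspond to $a_t=0$. Apply that lemma with $\hat a$ equal to the first $s$ coordinates of each action in turn. By (14), for $s\ge s_0$,
$$\mathcal R^*\ge c\min\Big\{T,\ \frac{s^3}{\lambda\log^7(2s)}\Big\}.\tag{20}$$
Inequality (12) implies $\mathcal R^*\ge c\min\{T,1/\lambda\}$. After adjusting constants, this extends (20) to $s<s_0$ and removes the floor in (15). Finally,
$$sL\le s(L-s+1)+\frac{Cs^3}{\log^7(2s)},$$
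so averaging (12), (15) and (20) proves the theorem. ∎
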